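# Sharp Conditions for Global Convergence of a Descent Algorithm without Line Search for Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Luo, Han and Chen obtained $\liminf\|g_k\|=0$ for a descent algorithm whose step length is computed from a parameter $L_k$, and whose memory term is weighted by a function $\varphi$ of the previous step length. We give necessary and sufficient conditions for this algorithm to converge on all functions that are bounded below and have an $L$-Lipschitz gradient. We keep the original sign of the memory term and allow any continuous nondecreasing weight $\varphi:[0,\infty)\to[0,1)$. If $\liminf_{\alpha\to\infty}\alpha(1-\varphi(\alpha))>0$, as for the original weight, then a sequence $L_k\ge L/2$ guarantees $g_k\to0$ if and only if $\sum(2L_k-L)/L_k^2=\infty$. Over all sequences with $L/2<\inf L_k\le\sup L_k<\infty$, a weight guarantees $\liminf\|g_k\|=0$ if and only if $\int_0^\infty(1-\varphi)=\infty$. If $\alpha(1-\varphi(\alpha))$ has a limit, the weight guarantees $g_k\to0$ over these sequences if and only if that limit is positive.

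**Keywords:** Unconstrained Optimization, Descent Method, Step Length Formula, Global Convergence, Worst-Case Rate

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

in which $f$ is continuously differentiable and possibly nonconvex, and with iterations

$$x_{k+1}=x_k+\alpha_kd_k.\tag{2}$$

Throughout, $g=\nabla f$, $g_k=g(x_k)$, $f_k=f(x_k)$, and $L$ is a Lipschitz constant of $g$.

A line search for $\alpha_k$ costs extra evaluations of $f$ and $g$. It can be avoided by minimizing a quadratic model with curvature $L_k$ along $d_k$, which gives

$$\alpha_k=-\frac{g_k^{\mathrm T}d_k}{L_k\|d_k\|^2}.\tag{3}$$

Sun and Zhang [1] and Chen and Sun [2] combined formulas of this kind with conjugate gradient directions. Labat and Idier [3] and Zhu [4] continued that work, and Shi and Shen [5] treated descent methods. Zhou [6] introduced a direction in which the weight of $d_{k-1}$ depends on $\alpha_{k-1}$, and Chen, Luo, Han and Chen [7] extended it by a parameter $\rho\in[1/2,1)$. Their main result, Theorem 3.2 of [7], states that $\liminf\|g_k\|=0$ for the weight $\varphi(\alpha)=\alpha/(1+\alpha)$ and bounded $L_k\ge\rho L$. A remark there asserts the same for increasing weights such that $\alpha(1-\varphi(\alpha))$ increases to $1$. We know of no stronger result for this algorithm.

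The recent methods of Lan, Li and Xu [8] and Yagishita and Ito [9] reach $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations without line search. They use particular adaptive rules for $L_k$ and do not cover this direction. For steepest descent, which is the case $\varphi\equiv0$, the classical estimate [10, Section 1.2.3] gives $\liminf\|g_k\|=0$ whenever $L_k\ge L/2$ and

$$\sum_{k}\frac{2L_k-L}{L_k^2}=\infty.\tag{4}$$

The sharper nonconvex bounds in [11] [12] also concern the smallest gradient. For steepest descent, the conclusion $g_k\to0$ is standard when $L_k$ also stays away from $L/2$ (see [13] for diminishing steps). For convex functions with a minimizer, it follows from (4) by Groetsch's theorem [14].

We prove the following for the algorithm of [7], with any $\rho\in(0,1)$, any continuous nondecreasing weight $\varphi:[0,\infty)\to[0,1)$, and the original sign of the memory term. A conclusion is *guaranteed* if it holds in every infinite run on every function satisfying assumptions (H1) and (H2) of [7], recalled below.

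1. Let $\liminf_{\alpha\to\infty}\alpha(1-\varphi(\alpha))>0$. A sequence $L_k\ge L/2$ guarantees $g_k\to0$ if and only if (4) holds. The $L_k$ may be unbounded and may equal $L/2$ infinitely often. For nonconvex $f$ we have not found this statement in the literature, even for steepest descent.
2. For the same weights and $L/2<\inf L_k\le\sup L_k<\infty$, we have $\sum\|g_k\|^2\le C(f_1-\inf f)$.
3. Over the class of sequences in item 2, a weight guarantees $\liminf\|g_k\|=0$ if and only if $\int_0^\infty(1-\varphi)=\infty$. If $\alpha(1-\varphi(\alpha))$ has a limit, the weight guarantees $g_k\to0$ if and only if the limit is positive.
4. If $\alpha(1-\varphi(\alpha))$ eventually decreases to $0$ and $L_k$ ranges over a sufficiently wide fixed interval $[L,\bar L]$, the worst case of $\min_{k\le N}\|g_k\|^2/(f_1-\inf f)$ has exact order $1/\int_0^{e^N}(1-\varphi)$.

The necessity proof for item 1 also shows that the endpoint $\rho=1/2$, $L_k\equiv L/2$ must be excluded from the theorem of [7].

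Section 2 states the algorithm, Section 3 proves the convergence theorems, and Section 4 gives the counterexamples that make them sharp.

## 2. Descent Algorithm

We use the assumptions of [7].

**(H1)** $f$ is bounded below on $\mathcal L=\{x: f(x)\le f(x_1)\}$.

**(H2)** On some open convex set $\mathcal B\supset\mathcal L$,

$$\|g(x)-g(y)\|\le L\|x-y\|,\qquad x,y\in\mathcal B.\tag{5}$$

A *weight* is a continuous nondecreasing function $\varphi:[0,\infty)\to[0,1)$. We associate with it

$$\psi=1-\varphi,\qquad \omega(\alpha)=\alpha\psi(\alpha),\qquad \Psi(\alpha)=\int_0^\alpha\psi(t)\,\mathrm dt .$$

**Algorithm 2.1.** Choose $x_1$, a weight $\varphi$, a sign $\sigma\in\{-1,1\}$, and parameters $0<\rho<1$ and $0<\mu_1<\frac12<\mu_2<1$. Put $q=1-\rho$ and $k=1$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** If $k=1$, put $d_1=-\rho g_1$. Otherwise put

$$s_k=\frac{\rho\|g_k\|^2}{\rho\|g_k\|^2+q|g_k^{\mathrm T}d_{k-1}|},\qquad a_k=\rho\big(1-\varphi(\alpha_{k-1})s_k\big),\qquad \beta_k=q\varphi(\alpha_{k-1})s_k,\tag{6}$$

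$$d_k=-a_kg_k+\sigma\beta_kd_{k-1}.\tag{7}$$

**Step 3.** If $k=1$, take any $\alpha_1>0$ satisfying the Wolfe conditions

$$f(x_1+\alpha_1d_1)-f_1\le\mu_1\alpha_1g_1^{\mathrm T}d_1,\qquad g(x_1+\alpha_1d_1)^{\mathrm T}d_1\ge\mu_2g_1^{\mathrm T}d_1.\tag{8}$$

Otherwise choose $L_k\ge L/2$ and define $\alpha_k$ by (3).

**Step 4.** Define $x_{k+1}$ by (2), increase $k$ by one, and return to Step 1.

**Remark 2.1.** Algorithm 2.1 of [7] has $\sigma=-1$ and $\varphi(\alpha)=\alpha/(1+\alpha)$. Algorithm 3.1 of [7] allows both signs, and its weights satisfy $\omega(\alpha)\to1$. The weight $\varphi\equiv0$ gives $x_{k+1}=x_k-g_k/L_k$ for $k\ge2$.

## 3. Global Convergence

In this section (H1) and (H2) hold, and the algorithm generates an infinite sequence. Put

$$\Delta=f_1-\inf f,\qquad M=\sqrt{2L\Delta},\qquad G_k=\|g_k\|,\qquad p_k=\alpha_kd_k,$$

$$h_k=L/L_k\in(0,2],\qquad w_k=h_k(2-h_k)\in[0,1]\qquad(k\ge2).$$

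Condition (4) says that $\sum w_k=\infty$. With $\hat d_k=d_k/\|d_k\|$, we decompose

$$g_k=-z_k\hat d_k+g_k^\perp,\qquad g_k^\perp\perp d_k,\qquad \nu_k=\|g_k^\perp\|.$$

Unless stated otherwise, $C$ denotes a constant that depends only on $\rho,\varphi,L$ and may change from line to line.

**Lemma 3.1.** Let $k\ge2$, let $m_k$ be the distance from $g_k$ to the line $\mathbb Rd_{k-1}$, and put $P_k=q\|d_{k-1}\|/(\rho\psi(\alpha_{k-1}))$. Then $\rho\psi(\alpha_{k-1})\le a_k\le\rho$, $0\le\beta_k\le q$, and

$$-g_k^{\mathrm T}d_k\ge\rho\psi(\alpha_{k-1})G_k^2,\tag{9}$$

with equality if $\sigma g_k^{\mathrm T}d_{k-1}\ge0$. Moreover,

$$\nu_k\|d_k\|=\beta_k\|d_{k-1}\|m_k,\tag{10}$$

$$\nu_k\le P_k,\qquad G_k^2\le z_k^2+z_kP_k.\tag{11}$$

**Proof.** The bounds on $a_k$ and $\beta_k$ follow from $0<s_k\le1$. As in [7, Lemma 3.1], inequality (9) and its equality case follow from (6) and

$$-g_k^{\mathrm T}d_k=\rho G_k^2-\varphi(\alpha_{k-1})s_k\big(\rho G_k^2+\sigma q\,g_k^{\mathrm T}d_{k-1}\big).$$

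In particular $d_k\ne0$ and $z_k,\alpha_k>0$.

By (7), the parallelogram spanned by $g_k,d_k$ has the same area as the one spanned by $g_k,\beta_kd_{k-1}$. This is (10), and it gives $\nu_k\|d_k\|\le q\|d_{k-1}\|G_k$. Dividing by (9), whose left side is $z_k\|d_k\|$, we obtain $\nu_kG_k\le z_kP_k$. Since $G_k^2=z_k^2+\nu_k^2$, both inequalities in (11) follow. □

For $k\ge2$ put $e_k=g_{k+1}-g_k-Lp_k$ and $\delta_k=-e_k^{\mathrm T}\hat d_k$. By (3),

$$L\|p_k\|=h_kz_k,\qquad g_{k+1}=(h_k-1)z_k\hat d_k+g_k^\perp+e_k,\qquad \|g_{k+1}-e_k\|^2=G_k^2-w_kz_k^2.\tag{12}$$

The usual descent estimate guarantees no decrease when $h_k=2$. The next lemma shows that the decrease of $f$ still controls $e_k$. It adapts the interpolation inequality for smooth nonconvex functions [15] to the set $\mathcal B$.

**Lemma 3.2.** The sequence $\{f_k\}$ is nonincreasing, and $G_k\le M$ and $\|d_k\|\le M$ for all $k$. The numbers $D_k=\sqrt{2L(f_k-f_{k+1})}$ satisfy $\sum D_k^2\le M^2$, and for $k\ge2$

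$$\delta_k\ge0,\qquad \|e_k\|^2\le4G_k\delta_k,\qquad w_kz_k^2+\tfrac12\delta_k^2\le D_k^2.\tag{13}$$

Furthermore, $\|e_k\|\le4M$ and $\sum\|e_k\|^2<\infty$.

**Proof.** For $x\in\mathcal L$ and $p\in\mathbb R^n$, let $Q(t)=f(x)+tg(x)^{\mathrm T}p+\frac L2t^2\|p\|^2$. We claim that

$$Q(1)\le f_1\quad\Longrightarrow\quad f(x+p)\le Q(1)\ \text{ and }\ x+p\in\mathcal L.\tag{14}$$

By convexity, $Q\le f_1$ on $[0,1]$. If $t\in[0,1]$ and $x+tp\in\mathcal B$, then (5) gives $f(x+tp)\le Q(t)$, so $x+tp\in\mathcal L$. The set of such $t$ is therefore both open and closed in $[0,1]$. It contains $0$, and (14) follows.

By (8), $f_2<f_1$. For $k\ge2$ we have $g_k^{\mathrm T}p_k+\frac L2\|p_k\|^2=-w_kz_k^2/(2L)\le0$. So (14) shows inductively that $\{f_k\}$ is nonincreasing, and hence $\sum D_k^2\le M^2$. Taking $p=-g_k/L$ in (14) gives $G_k\le M$. Then $\|d_k\|\le M$ follows from

$$\|d_k\|\le\rho G_k+q\|d_{k-1}\|\qquad(d_0=0).\tag{15}$$

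By (5), $\|e_k+Lp_k\|\le L\|p_k\|$, that is, $\|e_k\|^2\le2L\|p_k\|\delta_k$. Thus

$$0\le\delta_k\le\|e_k\|\le2L\|p_k\|\le4G_k,$$

and the first two parts of (13) hold.

If $x_{k+1}+\zeta\in\mathcal B$, then

$$f_{k+1}+g_{k+1}^{\mathrm T}\zeta-\tfrac L2\|\zeta\|^2\le f(x_{k+1}+\zeta)\le f_k+g_k^{\mathrm T}(p_k+\zeta)+\tfrac L2\|p_k+\zeta\|^2,$$

and therefore

$$f_k-f_{k+1}\ge\frac{w_kz_k^2}{2L}+e_k^{\mathrm T}\zeta-L\|\zeta\|^2.\tag{16}$$

For $\zeta=-\delta_k\hat d_k/(2L)$, the point $x_{k+1}+\zeta$ lies on the segment $[x_k,x_{k+1}]$, and (16) gives the last part of (13).

Finally, fix $t\in(0,1/(2L)]$ with $4tM^2+8Lt^2M^2\le f_1-f_2$. By (14), $x_{k+1}+te_k\in\mathcal L$ for all $k\ge2$. Then (16) gives $f_k-f_{k+1}\ge t\|e_k\|^2/2$, so $\sum\|e_k\|^2<\infty$. □

We shall use the following consequence of Minkowski's inequality. If $0\le\theta<1$ and nonnegative numbers satisfy $X_{k+1}\le\theta X_k+Z_k$ for $k\ge2$, then

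$$(1-\theta)\Big(\sum_{k\ge2}X_k^2\Big)^{1/2}\le X_2+\Big(\sum_{k\ge2}Z_k^2\Big)^{1/2}.\tag{17}$$

**Lemma 3.3.** For $k\ge2$,

$$L\|p_k\|>9D_k\quad\Longrightarrow\quad g_{k+1}^{\mathrm T}\hat d_k\ge L\|p_k\|/6.\tag{18}$$

Moreover, there are $E_k\ge0$ with $\sum_{k\ge2}E_k^2\le C\Delta$ such that

$$\|d_k\|+\|p_k\|\le CG_{k+1}+E_k.\tag{19}$$

**Proof.** If $h_k\le3/2$, then $h_k^2\le3w_k$, so $L\|p_k\|\le\sqrt3D_k$. The hypothesis of (18) thus forces $h_k>3/2$. By (12) and (13),

$$g_{k+1}^{\mathrm T}\hat d_k=(h_k-1)z_k-\delta_k\ge\tfrac13L\|p_k\|-\sqrt2D_k\ge\tfrac16L\|p_k\|.$$

This proves (18). In all cases, therefore, $L\|p_k\|\le6G_{k+1}+9D_k$.

Next, (12) and (13) give $G_k\le G_{k+1}+\|e_k\|+D_k$ and $\|e_k\|\le\frac\rho2G_k+\frac2\rho\delta_k$. Hence

$$(1-\rho/2)G_k\le G_{k+1}+CD_k.\tag{20}$$

Let $R_k=\max\{0,\|d_k\|-2G_k\}$. By (15) and (20),

$$\|d_{k+1}\|\le\Big(\rho+\frac{4q}{2-\rho}\Big)G_{k+1}+qR_k+CD_k.$$

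The coefficient of $G_{k+1}$ is at most $2$, because $4q\le(2-\rho)^2$. So $R_{k+1}\le qR_k+CD_k$. Since $R_2\le M$, (17) yields $\sum_{k\ge2}R_k^2\le C\Delta$. Finally, (20) gives $\|d_k\|\le4G_{k+1}+R_k+CD_k$. Thus (19) holds with $E_k=R_k+CD_k$. □

**Theorem 3.1.** Suppose that (H1) and (H2) hold and $\liminf_{\alpha\to\infty}\omega(\alpha)>0$. Then, for either sign and all $L_k\ge L/2$,

$$\sum_{k\ge2}w_k\|g_k\|^2\le C\Delta,\tag{21}$$

where $C$ depends only on $\rho,\varphi,L$.

**Proof.** The hypothesis on $\omega$ gives $1/\psi(\alpha)\le C(1+\alpha)$ for all $\alpha\ge0$. Therefore

$$P_k\le C\big(\|d_{k-1}\|+\|p_{k-1}\|\big).\tag{22}$$

For $k\ge3$, (11) and (19) now give $G_k^2\le z_k^2+Cz_k(G_k+E_{k-1})$. By Young's inequality,

$$G_k^2\le C(z_k^2+E_{k-1}^2).$$

Multiply by $w_k\le1$ and sum, using $w_kz_k^2\le D_k^2$. The remaining term $w_2G_2^2$ is at most $M^2$. □

**Remark 3.1.** If $L/2<\inf L_k\le\sup L_k<\infty$, then $\inf w_k>0$. In that case $\sum\|g_k\|^2=O(\Delta)$, and only $O(\Delta\varepsilon^{-2})$ iterates of the entire run have $\|g_k\|>\varepsilon$. This covers both algorithms of [7] for $\rho>1/2$. The exponent $2$ is the best possible for dimension-independent bounds on first-order methods [16].

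When $w_k\to0$, (21) alone does not give $g_k\to0$. The main theorem closes this gap.

**Theorem 3.2.** Under the assumptions of Theorem 3.1, suppose that $\sigma=-1$ or $\liminf L_k>L/2$. Then $\{\|g_k\|\}$ converges. If (4) holds, then

$$\lim_{k\to\infty}\|g_k\|=0.$$

**Proof.** It suffices to prove

$$\sum_{k}\max\{0,\,G_{k+1}^4-G_k^4\}<\infty.\tag{23}$$

Indeed, (23) implies that $\{G_k\}$ converges, and under (4) the limit is $0$ by (21).

Fix $\bar h<2$. If $h_k\le\bar h$, then $|G_{k+1}-G_k|\le h_kG_k$ and $G_{k+1}\le3G_k$ give

$$G_{k+1}^4-G_k^4\le8M^2h_kG_k^2\le\frac{8M^2}{2-\bar h}\,w_kG_k^2 .$$

By (21), these indices contribute a finite amount to (23).

*Case 1: $\liminf L_k>L/2$.* For a suitable $\bar h<2$, all but finitely many indices are of this kind, so (23) holds.

*Case 2: $\sigma=-1$.* We first show that $V_k=\nu_kG_k$ is square summable. For $k\ge3$, (12) gives

$$m_k\le\nu_{k-1}+\|e_{k-1}\|,\qquad G_k\le G_{k-1}+\|e_{k-1}\|.\tag{24}$$

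By (10), the numbers $W_k=\nu_k\|d_k\|$ satisfy $W_k\le qW_{k-1}+M\|e_{k-1}\|$. Hence $\sum W_k^2<\infty$ by (17). Each $k\ge3$ falls under one of three alternatives.

(a) $\alpha_{k-1}\le1$. By (9), $\|d_k\|\ge\rho\psi(1)G_k$. So $V_k\le CW_k$.

(b) $\alpha_{k-1}>1$ and $L\|p_{k-1}\|\le9D_{k-1}$. By (22), $P_k\le C\|p_{k-1}\|$. So (11) gives $V_k\le CMD_{k-1}$.

(c) $\alpha_{k-1}>1$ and $L\|p_{k-1}\|>9D_{k-1}$. By (18), $g_k^{\mathrm T}d_{k-1}>0$ and $G_k\ge L\|p_{k-1}\|/6$. With (22), this gives

$$\beta_k\|d_{k-1}\|\le a_kP_k\le C_1a_kG_k$$

for a constant $C_1>0$. Since $\sigma=-1$, the cross term in $\|d_k\|^2$ is nonnegative, and

$$\|d_k\|^2\ge a_k^2G_k^2+\beta_k^2\|d_{k-1}\|^2\ge(1+C_1^{-2})\beta_k^2\|d_{k-1}\|^2.$$

By (10), $\nu_k\le\theta m_k$ with $\theta=(1+C_1^{-2})^{-1/2}<1$. Then (24) gives $V_k\le\theta V_{k-1}+2M\|e_{k-1}\|$.

Under every alternative,

$$V_k\le\theta V_{k-1}+CW_k+CMD_{k-1}+2M\|e_{k-1}\|.$$

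So $\sum V_k^2<\infty$ by (17).

It remains to treat the indices with $h_k>1$. For these, (12) and $\delta_k\ge0$ give

$$G_{k+1}^2=G_k^2-w_kz_k^2-2(h_k-1)z_k\delta_k+2e_k^{\mathrm T}g_k^\perp+\|e_k\|^2\le G_k^2+\|e_k\|\big(2\nu_k+\|e_k\|\big).$$

Squaring and using $2\nu_k+\|e_k\|\le6M$, we obtain

$$G_{k+1}^4-G_k^4\le4MV_k\|e_k\|+38M^2\|e_k\|^2 .$$

The right side is summable by the Cauchy–Schwarz inequality. This proves (23). □

We now allow weights that approach $1$ faster. The starting point is the estimate behind formula (18) of [7].

**Theorem 3.3.** Suppose that (H1) and (H2) hold and $\inf L_k>L/2$. Let $\sigma$ be either sign.

(i) If $\Psi(\infty)=\infty$ and $\sum1/L_k=\infty$, then $\liminf\|g_k\|=0$.

(ii) If $\omega$ is eventually nonincreasing and $\sup L_k<\infty$, then

$$\min_{k\le N}\|g_k\|^2\le\frac{C\Delta}{\Psi(e^N)}\qquad(N\ge2).$$

Here $C$ may also depend on $\mu_1$ and the bounds for $L_k$.

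**Proof.** Put $T=\Delta/\min_{k\le N}G_k^2$. By (13) and (9), for $k\ge2$,

$$f_k-f_{k+1}\ge\frac{w_kz_k^2}{2L}=-\Big(1-\frac{h_k}2\Big)\alpha_kg_k^{\mathrm T}d_k\ge\Big(1-\frac{h_k}2\Big)\rho\,\alpha_k\psi(\alpha_{k-1})G_k^2 .$$

Hence $\sum_{k=2}^N\alpha_k\psi(\alpha_{k-1})\le CT$. By (8), $\Psi(\alpha_1)\le\alpha_1\le CT$. Since $\Psi$ is concave,

$$\Psi(\alpha_k)\le\Psi(\alpha_{k-1})+\alpha_k\psi(\alpha_{k-1}).$$

Summing gives

$$\max_{k\le N}\Psi(\alpha_k)\le CT.\tag{25}$$

No upper bound on $L_k$ has been used so far.

(i) Suppose that $G_k\ge\gamma>0$ for all $k$. By (25), $\alpha^*=\sup\alpha_k$ is finite. Then (9) gives $z_k\ge\rho\psi(\alpha^*)\gamma^2/M$ for $k\ge2$. The hypotheses imply $\sum w_k=\infty$, so $\sum w_kz_k^2=\infty$. This contradicts Lemma 3.2.

(ii) Let $\omega$ be nonincreasing on $[\bar\alpha,\infty)$ with $\bar\alpha\ge1$, and put $\alpha^*=\max\{\bar\alpha,\alpha_1,\dots,\alpha_N\}$. Since $T\ge1/(2L)$, (25) gives $\Psi(\alpha^*)\le CT$.

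For $\alpha\le\alpha^*$ we have $1/\psi(\alpha)\le1/\psi(\bar\alpha)+\alpha/\omega(\alpha^*)$. So (11) and (12) give

$$G_k^2\le z_k^2+Cz_k\|d_{k-1}\|+\frac{Cz_kz_{k-1}}{\omega(\alpha^*)},\qquad 3\le k\le N.$$

Let $U=\sum_{k\le N}G_k^2$. By (15) and convexity, $\|d_k\|^2\le\rho G_k^2+q\|d_{k-1}\|^2$, so $\sum_{k\le N}\|d_k\|^2\le U$. Also $\sum_{k\ge2}z_k^2\le C\Delta$, because $\inf w_k>0$. Therefore

$$U\le C\Delta+C\sqrt{\Delta U}+C\Delta/\omega(\alpha^*).$$

As $\omega(\alpha^*)\le\omega(\bar\alpha)$, this yields $U\le C\Delta/\omega(\alpha^*)$, and so $N\omega(\alpha^*)\le CT$. Finally, $\psi(\alpha)\le\omega(\alpha^*)/\alpha$ for $\alpha\ge\alpha^*$. Thus

$$\Psi(e^N)\le\Psi(\alpha^*)+N\omega(\alpha^*)\le CT.\qquad\square$$

## 4. Sharpness Results

We begin with the necessity of (4).

**Theorem 4.1.** Fix any parameters of Algorithm 2.1 and any sequence $L_k\ge L/2$ that violates (4). There is a convex coercive function on $\mathbb R$ with $L$-Lipschitz derivative, and a run on it, such that $\inf_k|g_k|>0$.

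**Proof.** Let $f(x)=Lx^2/2$ for $|x|\le1$ and $f(x)=L|x|-L/2$ otherwise. In one dimension, $x_{k+1}=x_k-g_k/L_k$ for $k\ge2$.

Choose $K\ge2$ with $w_k<1$ for all $k\ge K$, and put $x_2=1+\sum_{k=2}^{K-1}h_k$. For large $R$, the step from $x_1=-R$ to $x_2$ satisfies (8), since

$$f_2-f_1=L(x_2-R)\le-\mu_1L(x_2+R),\qquad g_2d_1>0.$$

The iterates then decrease to $x_K=1$. Afterwards $x_{k+1}^2=(1-h_k)^2x_k^2=(1-w_k)x_k^2$. The product $\prod_{k\ge K}(1-w_k)$ is positive because $\sum w_k<\infty$. □

**Remark 4.1.** The choice $\rho=1/2$, $L_k\equiv L/2$ is admitted in [7]. For it, the above iterates alternate between $1$ and $-1$, so Theorem 3.2 of [7] fails at this endpoint. The factor $2\rho-1$ in the estimates of [7] vanishes there.

For the conditions on the weight, we prescribe the iterates first and fit a function to them afterwards, as in [17] [18]. The fitting uses Whitney's extension theorem.

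**Lemma 4.1** (see [19, Chapter VI, Theorem 4]). There is an absolute constant $C_0$ with the following property. Let $\eta,F>0$, and let $x_k$ be finitely or countably many distinct points of $\mathbb R^2$. Suppose that $f_k\in\mathbb R$ and $g_k\in\mathbb R^2$ satisfy $|f_k|\le F$, $\|g_k\|^2\le\eta F$ and, for all $i,j$,

$$\|g_j-g_i\|\le\eta\|x_j-x_i\|,\qquad |f_j-f_i-g_i^{\mathrm T}(x_j-x_i)|\le\eta\|x_j-x_i\|^2.\tag{26}$$

Then there is $f\in C^1(\mathbb R^2)$ with $f(x_k)=f_k$, $\nabla f(x_k)=g_k$ and $|f|\le C_0F$, whose gradient is $C_0\eta$-Lipschitz.

The cited theorem gives the case $\eta=F=1$, once the data are extended by continuity to the closure of $\{x_k\}$. The general case follows by replacing $x$ with $x\sqrt{\eta/F}$ and $f$ with $f/F$.

**The construction.** Let $\sigma=-1$ and $\omega(\alpha)\to0$. We build a trajectory that zigzags almost orthogonally to the gradient. Fix an odd positive integer $\ell$ with $q^\ell\le\rho/2$, and put

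$$\lambda=q^2/4,\qquad \tau=\lambda^\ell,\qquad \Lambda=\frac{2L}{\rho\tau^4},\qquad \eta=L/C_0 .$$

For $u>0$, let $A(u)$ be the unique positive root of $\psi(A)=\Lambda u^2A$, and put $S(u)=uA(u)$. The function $A(u)$ is decreasing, while $u^2A(u)=\psi(A(u))/\Lambda$ is nondecreasing. Thus

$$A(u)\le A(tu)\le t^{-2}A(u)\qquad(0<t\le1).\tag{27}$$

As $u\to0$, we have $A(u)\to\infty$ and $\Lambda S(u)^2=\omega(A(u))\to0$. We may therefore fix $u_2\in(0,\rho q/6]$ such that, for all $u\le u_2$,

$$\varphi(A(u))\ge\tfrac12,\qquad 2\rho A(u)\ge\frac5\eta,\qquad \tau^{-2}S(u)\le\min\Big\{1,\frac1{\rho\Lambda},\frac{1-\sqrt q}{\eta}\Big\}.\tag{28}$$

Put $\alpha_1=A(u_2)$ and $b=(1+2q)u_2/(\rho q\varphi(\alpha_1))\in(0,1]$. The initial data are

$$g_1=(2,b),\quad x_1=\rho\alpha_1g_1,\quad f_1=3\rho\alpha_1,\qquad x_2=0,\quad f_2=0,\quad G_2=1.$$

For $k\ge2$ write $x_k=(\xi_k,y_k)$, put $g_k=(G_k,0)$, and compute $d_k$ from (7), starting with $d_1=-\rho g_1$. We verify below that

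$$d_k=G_k\big(-r_k,(-1)^ku_k\big),\qquad r_k=\rho\psi(\alpha_{k-1}),\qquad 0<u_k\le u_2.\tag{29}$$

Write $A_k=A(u_k)$ and $S_k=S(u_k)$, and define

$$\alpha_k=\begin{cases}A(\tau u_k),&k\text{ even},\\ A(u_k),&k\text{ odd},\end{cases}\qquad L_k=\frac{r_k}{\alpha_k(r_k^2+u_k^2)},\qquad t_k=\alpha_kG_ku_k .$$

Then (3) holds, and (2) reads

$$\xi_{k+1}=\xi_k-(r_k/u_k)t_k,\qquad y_{k+1}=y_k+(-1)^kt_k.$$

Let $Y_k=\max_{2\le i\le k}y_i$. For even $k$, let $J_k=\{y: Y_k<y<y_k+\rho t_k\}$, an interval of length $|J_k|\le t_k$ that may be empty. For odd $k$, let $J_k=\emptyset$. We complete the step by setting

$$G_{k+1}=G_k+c_k\eta|J_k|,\qquad f_{k+1}=f_k+G_k(\xi_{k+1}-\xi_k).$$

The numbers $c_k\in\{-1,0,1\}$ are at our disposal, subject to $G_{k+1}\le1$.

**Lemma 4.2.** The construction is well defined and has the following properties.

(a) The conditions (8) hold. For $k\ge2$ we have $L\le L_k\le2L\tau^{-6}$, $0<G_{k+1}\le2G_k$, and

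$$\lambda\le\frac{u_{k+1}}{u_k}\le\sqrt q,\qquad S_kG_k\le t_k\le\tau^{-2}S_kG_k\le1,\qquad 0<\xi_k-\xi_{k+1}\le CS_kt_k.\tag{30}$$

(b) For even indices $2\le k_1<k_2$,

$$\sum_{k_1\le k<k_2}t_k\le\frac4\rho\Big(\ell+\sum_{k_1\le k<k_2}|J_k|\Big).\tag{31}$$

(c) Let $2\le N\le\infty$, and suppose that $X=\sup_{2\le k\le N}|\xi_k|$ is finite. Then the data with $k\le N$ are the values and gradients of a function $f$ on $\mathbb R^2$ with $L$-Lipschitz gradient and $|f|\le C(1+X)$.

**Proof.** (a) We have $g_1^{\mathrm T}d_1=-\rho(4+b^2)$ and $g_2^{\mathrm T}d_1=-2\rho$. So (8) follows from $\mu_1<\frac12<\mu_2$. Also $s_2=1/(1+2q)$, so the second component of $d_2$ is $\rho\beta_2b=u_2$. The equality case of (9) gives the first component. Thus (29) holds for $k=2$.

Assume (29) at index $k$. The bounds on $t_k$ follow from (27) and (28). They give $|G_{k+1}-G_k|\le(1-\sqrt q)G_k$, and hence

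$$\sqrt q\le G_{k+1}/G_k\le\min\{2,1/\sqrt q\}.$$

Since $g_{k+1}^{\mathrm T}d_k<0$, equality holds in (9) at index $k+1$. So $d_{k+1}$ has the form (29), with

$$G_{k+1}u_{k+1}=\beta_{k+1}G_ku_k.\tag{32}$$

Because $r_k\le\rho$, we have $s_{k+1}=\rho/(\rho+qr_kG_k/G_{k+1})\ge\frac12$. By (28), $q/4\le\beta_{k+1}\le q$. This gives the bounds on $u_{k+1}/u_k$ and completes the induction.

For every $k\ge2$, we have $\alpha_{k-1}=A(v)$ for some $v\in[\tau u_k,u_k/\tau]$, and $r_k=\rho\Lambda v^2A(v)$. By (27),

$$\tau^2\le\frac{r_k}{\rho\Lambda u_k^2A_k}\le\tau^{-2},\qquad 1\le\frac{\alpha_k}{A_k}\le\tau^{-2}.$$

In particular $r_k/u_k\le\rho\Lambda\tau^{-2}S_k\le1$. This proves the last part of (30), and also

$$L=\tfrac12\rho\Lambda\tau^4\le L_k\le\rho\Lambda\tau^{-2}=2L\tau^{-6}.$$

(b) Let $k$ be even, and let $i$ be odd with $1\le i\le\ell$. Then $u_{k+i}\ge\tau u_k$, so $\alpha_{k+i}\le\alpha_k$. By (32),

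$$t_{k+i}\le q^it_k.\tag{33}$$

In particular $y_{k+2}\ge y_k+\rho t_k$. Hence the intervals $I_k=(y_k,y_k+\rho t_k)$, $k$ even, are disjoint.

Let $H$ be the sum of $t_k$ over even $k\in[k_1,k_2)$. For such $k$, a point $y\in I_k\setminus J_k$ satisfies $y_k<y\le y_i$ for some $2\le i<k$. This $i$ must be odd, so $y\in(y_{i+1},y_i]$, an interval of length $t_i$.

The points arising from $i<k_1$ all lie in $(y_{k_1},Y_{k_1}]$, whose length is at most $\sup_i t_i\le1$. By (33), the sum of $t_i$ over odd $i\in[k_1,k_2)$ is at most $(\ell-1)/2+q^\ell H$. Therefore

$$\rho H\le\sum_{k_1\le k<k_2}|J_k|+\ell+\frac\rho2H .$$

By (33), the left side of (31) is at most $2H$. This proves (31).

(c) The interval $J_k$ lies to the right of $y_2,\dots,y_k$ and to the left of every later $y_j$. So the $J_k$ are disjoint, and for $2\le i<j$,

$$\sum_{k=i}^{j-1}|G_{k+1}-G_k|\le\eta|y_j-y_i|.$$

Since $\{\xi_k\}$ is decreasing, for $l\in\{i,j\}$ we get

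$$|f_j-f_i-G_l(\xi_j-\xi_i)|=\Big|\sum_{k=i}^{j-1}(G_k-G_l)(\xi_{k+1}-\xi_k)\Big|\le\eta|y_j-y_i|\,|\xi_j-\xi_i|.$$

Thus (26) holds for all $i,j\ge2$.

For the pair $1,k$, put $R=\|x_1-x_k\|$, so that $R\ge2\rho\alpha_1+|\xi_k|\ge5/\eta$. Then $\|g_1-g_k\|\le3\le\eta R$ and $|f_1-f_k|\le3\rho\alpha_1+|\xi_k|\le\frac32R$. All gradients have norm at most $3$, so both remainders in (26) are at most $5R\le\eta R^2$. Now apply Lemma 4.1 with $F=\max\{f_1,X,5/\eta\}$. □

**Theorem 4.2.** Let $\sigma=-1$, $L>0$ and $\bar L=2L\tau^{-6}$, where $\tau$ depends only on $\rho$. In each case below there is a bounded function on $\mathbb R^2$ with $L$-Lipschitz gradient, and a run with $L_k\in[L,\bar L]$, having the stated property.

(i) If $\Psi(\infty)<\infty$, then $\|g_k\|=1$ for all $k\ge2$.

(ii) If $\omega(\alpha)\to0$, then $\limsup\|g_k\|\ge1/2$.

(iii) If $\omega$ is eventually nonincreasing with limit $0$, and $N\ge2$ is given, then $\min_{k\le N}\|g_k\|^2\ge c\Delta/\Psi(e^N)$. Here $c>0$ does not depend on $N$.

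**Proof.** (i) We have $\omega(\alpha)\le2\int_{\alpha/2}^\alpha\psi\to0$, so the construction applies. Take $c_k\equiv0$, so that $G_k=1$ for $k\ge2$. For $k\ge3$, using $u_k^2\le qu_{k-1}^2$,

$$\Psi(A_k)-\Psi(A_{k-1})\ge(A_k-A_{k-1})\Lambda u_k^2A_k\ge\frac\Lambda2u_k^2(A_k^2-A_{k-1}^2)\ge\frac\Lambda2(S_k^2-qS_{k-1}^2).$$

Summing and applying (30), we obtain

$$|\xi_N|\le C\sum_{k=2}^NS_k^2\le C\big(1+\Psi(A_N)\big).\tag{34}$$

So $\{\xi_k\}$ is bounded, and Lemma 4.2(c) applies with $N=\infty$.

(ii) By (i) we may assume $\Psi(\infty)=\infty$. For any choice of the $c_k$, we have $A_k\to\infty$ and

$$\Psi(A_{k+1})-\Psi(A_k)\le A_{k+1}\psi(A_k)\le\lambda^{-2}\Lambda S_k^2.$$

Hence $\sum S_k^2=\infty$, and so $\sum S_k=\infty$. Also $S_k\le\bar S_k$, where

$$\bar S_k=\sup\{S(u):0<u\le q^{(k-2)/2}u_2\}$$

decreases to $0$ and does not depend on the $c_k$.

We alternate falling and rising phases, beginning with a falling phase at $k=2$.

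- In the $j$th falling phase, take $c_k=-1$ until the first later even index with $\bar S_k\le2^{-j}$.
- In the $j$th rising phase, which may be empty, take $c_k=1$ until the first even index with $G_k\ge1/2$.

The value of $G_k$ changes only on even steps, and it at most doubles. So $G_k\le1$ throughout.

Every rising phase ends. Otherwise $G_k$ would eventually be nondecreasing and bounded, so that $\sum|J_k|<\infty$. At the same time $\sum t_k\ge\sum S_kG_k=\infty$, which contradicts (31). Thus $G_k\ge1/2$ infinitely often.

Within one phase, $G_k$ is monotone in $(0,1]$, so $\eta\sum|J_k|\le1$. By (31), $\sum t_k\le C$ over the phase. By (30), $\xi_k$ then decreases by at most $C2^{-j}$ during the $j$th rising phase and the falling phase after it. So $\{\xi_k\}$ is bounded, and Lemma 4.2(c) applies with $N=\infty$.

(iii) Take $c_k\equiv0$ and interpolate the data with $k\le N$. The derivation of (34) did not use $\Psi(\infty)<\infty$. Hence $\min_{k\le N}G_k=1$ and $\Delta\le C(1+\Psi(A_N))$.

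By (27) and (30), $A_N\le e^{KN}$ for a constant $K\ge1$. For large $N$, the monotonicity of $\omega$ gives

$$\Psi(e^{KN})-\Psi(e^N)\le KN\omega(e^N)\le2K\int_{e^{N/2}}^{e^N}\psi\le2K\Psi(e^N).$$

Thus $\Delta\le C\Psi(e^N)$, after enlarging $C$ to cover the finitely many remaining $N$. □

Combining the two sections gives the announced equivalences.

**Corollary 4.1.** Let $\sigma=-1$ and $\rho\in(0,1)$, and consider all functions satisfying (H1) and (H2). Let $\mathcal S$ be the class of sequences with $L/2<\inf L_k\le\sup L_k<\infty$.

(a) If $\liminf_{\alpha\to\infty}\omega(\alpha)>0$, a sequence $L_k\ge L/2$ guarantees $g_k\to0$ if and only if (4) holds.

(b) A weight guarantees $\liminf\|g_k\|=0$ for every sequence in $\mathcal S$ if and only if $\Psi(\infty)=\infty$.

(c) If $\lim_{\alpha\to\infty}\omega(\alpha)$ exists in $[0,\infty]$, the weight guarantees $g_k\to0$ for every sequence in $\mathcal S$ if and only if this limit is positive.

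**Proof.** Part (a) follows from Theorems 3.2 and 4.1. Part (b) follows from Theorems 3.3(i) and 4.2(i). Part (c) follows from Theorems 3.2 and 4.2(ii). □

Table 1 applies these results to the weights

$$\varphi(\alpha)=1-\frac1{(1+\alpha)\log^\kappa(e+\alpha)},\qquad\kappa\ge0.$$

The weight of [7] is the case $\kappa=0$.

**Table 1.** Worst-case behavior for $\sigma=-1$ and $L_k\in[L,\bar L]$.

| Exponent | $g_k\to0$ guaranteed | $\liminf G_k=0$ guaranteed | Worst case of $\min_{k\le N}G_k^2/\Delta$ |
|---|---|---|---|
| $\kappa=0$ | yes | yes | $O(1/N)$ |
| $0<\kappa<1$ | no | yes | $\Theta(N^{\kappa-1})$ |
| $\kappa=1$ | no | yes | $\Theta(1/\log N)$ |
| $\kappa>1$ | no | no | $\Theta(1)$ |

## 5. Conclusion

Under (H1) and (H2), and within the descent range $L_k\ge L/2$, Algorithm 2.1 of [7] is guaranteed to drive the whole gradient sequence to zero exactly when (4) holds. For general weights with the same sign and sequences in $\mathcal S$, an integral test decides whether $\liminf\|g_k\|=0$ is guaranteed.

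Three questions are not settled here:

- For $\sigma=1$ and $\liminf L_k=L/2$, Theorem 3.1 yields only $\liminf\|g_k\|=0$ under (4).
- The counterexamples of Theorem 4.2 use $\sigma=-1$ and a varying bounded sequence $L_k$. They do not decide the case of constant $L_k$ or of $\sigma=1$.
- We have not characterized when $g_k\to0$ is guaranteed for weights with $0=\liminf\omega<\limsup\omega$.
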